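\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hv}{\hat{v}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Short Error Analysis of Physics-Informed Neural Networks\\ for Dynamic PDEs of Second Order in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Zhang, Huang and Dong estimated the error of physics-informed neural networks (PINN) for the wave, Sine-Gordon and linear elastodynamic equations in terms of the training loss and the number of training points. We give one short proof for all three equations, with the same rates and under weaker smoothness assumptions. It consists of a pointwise energy identity and the triangle inequality. The existence of two-hidden-layer $\tanh$ networks with small residuals is obtained directly from a truncated cosine series, with smaller widths and no logarithmic factors. Some explicit constants in the original statements are incorrect. We give counterexamples to these and prove corrected versions.
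\end{abstract}

\noindent Keywords: {\em physics informed neural network; error estimate; energy identity; wave equation; $\tanh$ network}

\section{Introduction}\label{sec:intro}

A physics-informed neural network (PINN) approximates the solution of a partial differential equation (PDE) by minimizing its residuals at finitely many training points~\cite{Raissi}. An error analysis has to explain why the residuals can be made small, why small residuals force a small error, and why it is enough to measure them at the training points.

Shin, Darbon and Karniadakis~\cite{Shin} studied the consistency of the method for linear elliptic and parabolic problems. Mishra and Molinaro~\cite{MM} derived error bounds from PDE stability and quadrature estimates. De Ryck, Jagtap and Mishra~\cite{DJM} answered all three questions for the Navier--Stokes equations. They used the approximation theory of~\cite{DLM}, which assembles a $\tanh$ network from local polynomials, approximate products and an approximate partition of unity.

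Qian, Zhang, Huang and Dong~\cite{Q} carried this program over to the wave, Sine-Gordon and linear elastodynamic equations. Their main result (Theorems 3.6, 4.4 and 5.5 of~\cite{Q}; we refer throughout to the arXiv version of March 2023) has the form
\begin{equation}\label{main}
\cE(\theta)^2=\cO\Big(\text{training loss}+M_{int}^{-\frac{2}{d+1}}+M_{tb}^{-\frac2d}+M_{sb}^{-\frac{\nu}{d}}\Big).
\end{equation}
Here $\cE(\theta)$ is the error in the energy norm, and $M_{int}$, $M_{tb}$, $M_{sb}$ count the interior, initial and boundary training points. The norms of the boundary residuals enter the loss to the power $\nu$, where $\nu=2$ for the periodic wave equation and $\nu=1$ for the other two. The implied constant depends on the solution and on the size and weights of the network. The proofs treat each equation separately, and the smallness of the residuals is deduced from~\cite{DLM,DJM}. The same technique is applied to other architectures in~\cite{QZD}. Further residual-based estimates for hyperbolic problems appear in~\cite{GZ,ZMM,Muk}.

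In this paper the three equations are written as one system, and each question is settled by one observation.
\begin{itemize}
\item \emph{The residuals can be made small} (Theorem~\ref{thm:res}). After a change of variables a truncated cosine series is a sum of exponentials, and each exponential is a limit of single neurons. This replaces the whole construction of~\cite{DLM,DJM}.
\item \emph{The residuals control the error} (Theorem~\ref{thm:gen}). One pointwise identity is integrated once over space-time.
\item \emph{The training loss controls the error} (Theorem~\ref{thm:train}). A discrete norm is the $L^2$ norm of a step function, so the triangle inequality gives the rates in~\eqref{main}. The midpoint rule is not needed, and $u\in C^3$ suffices in place of $u\in C^4$.
\end{itemize}
These ideas have precedents. The energy method is classical and is also the mechanism in~\cite{Q}. The passage from global polynomial approximation to networks is due to Mhaskar~\cite{Mha}, and the use of neurons as exponentials is taken from Ritter~\cite{Rit}. Sobolev rates without logarithms are known by other constructions~\cite{Pin,LMX}. Comparing a residual with its value at a nearby training point is the device of~\cite{Shin}.

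We prove~\eqref{main} for all three equations and obtain the explicit constants of~\cite{Q}, with two exceptions where those constants are false. First, the growth exponents printed for the Sine-Gordon and elastodynamic equations fail when the coefficient of $u_{tt}$ is small. We recover them when it is at least one and correct them otherwise. Second, the explicit inequality for the periodic wave equation needs a weight on its boundary term. For $d\ge2$ this weight, and the constant in~\eqref{main} with $\nu=2$, cannot be bounded in terms of $C^k$ norms of the network. An additional argument shows that they are uniform over networks of bounded size and weights (Theorem~\ref{thm:sq}), but it gives no explicit value. We also point out that our residual bound for elastodynamics assumes regularity of the solution, which does not follow from the hypotheses on the data in~\cite{Q} (Remark~\ref{rem:reg}).

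Section~\ref{sec:pinn} sets up the generic problem, and Section~\ref{sec:err} analyzes it. Sections~\ref{sec:wave}--\ref{sec:el} specialize the results to the three equations, and Section~\ref{sec:con} concludes. The appendix (Section~\ref{sec:app}) proves two lemmas on $\tanh$ networks and contains the counterexamples.

\section{Physics Informed Neural Networks for Approximating PDEs}\label{sec:pinn}

\subsection{Generic PDE of Second Order in Time}

Let $D\subset\R^d$ be a bounded Lipschitz domain with outer normal $n$, and let $\Omega=D\times(0,T)$. For $u,v:\overline\Omega\to\R^p$ consider
\begin{equation}\label{pde}
u_t=v,\qquad \rho v_t-\nabla\cdot(A\nabla u)+G(u)=f,\qquad u(\cdot,0)=\psi_1,\qquad v(\cdot,0)=\psi_2 .
\end{equation}
Here $\rho>0$, $A$ is a constant symmetric positive semidefinite operator on $\R^{p\times d}$, $G:\R^p\to\R^p$ is Lipschitz with constant $\ell$, and $f\in L^2(\Omega)$. The boundary conditions are mixed or periodic:
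\begin{itemize}
\item[(M)] $\partial D$ is the disjoint union of $\Gamma_1$ and $\Gamma_2$, with $u=\phi_1$ on $\Gamma_1$ and $(A\nabla u)n=\phi_2$ on $\Gamma_2$.
\item[(P)] $D=(0,1)^d$, and $u=u^*$, $\nabla u=(\nabla u)^*$ on $\Gamma_1=\Gamma_2=\partial D$. The star denotes the value at the corresponding point of the opposite face.
\end{itemize}
Put $\Sigma_i=\Gamma_i\times(0,T)$. Throughout, $(u,v)$ is a classical solution, meaning $u\in C^2(\Omega)\cap C^1(\overline\Omega)$.

We write $\|\cdot\|$ for the $L^2$ norm of a function over its domain of definition. A $C^k$ norm is the sum of the suprema of all components and of their partial derivatives up to order $k$. Constants implied by $\lesssim$ are independent of the network and of the number of training points, unless stated otherwise.

\subsection{Physics Informed Neural Networks}

Let $u_\theta,v_\theta$ be feed-forward networks with $\tanh$ hidden layers, an affine output layer and parameters $\theta$. A \emph{bounded class} $\Theta$ consists of all $\theta$ obeying given finite bounds on the depth, the widths, and the moduli of the weights and biases. It is a finite union of compact boxes, so every $C^k(\overline\Omega)$ norm of $u_\theta$ and $v_\theta$ is bounded on $\Theta$.

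Set $\hu=u_\theta-u$, $\hv=v_\theta-v$ and $\hat G=G(u_\theta)-G(u)$. The residuals of~\cite{Q}, together with their expressions through the error, are
\begin{align*}
&R_{int1}=u_{\theta t}-v_\theta=\hu_t-\hv,\\
&R_{int2}=\rho v_{\theta t}-\nabla\cdot(A\nabla u_\theta)+G(u_\theta)-f=\rho\hv_t-\nabla\cdot(A\nabla\hu)+\hat G,\\
&R_{tb1}=u_\theta(\cdot,0)-\psi_1=\hu(\cdot,0),\qquad R_{tb2}=v_\theta(\cdot,0)-\psi_2=\hv(\cdot,0),
\end{align*}
and, on $\Sigma_1$ and $\Sigma_2$ respectively,
\begin{align*}
&\text{(M)}\quad R_{sb1}=v_\theta-\phi_{1t}=\hv, && R_{sb2}=(A\nabla u_\theta)n-\phi_2=(A\nabla\hu)n,\\
&\text{(P)}\quad R_{sb1}=v_\theta-v_\theta^*=\hv-\hv^*, && R_{sb2}=A\nabla u_\theta-(A\nabla u_\theta)^*=A\nabla\hu-(A\nabla\hu)^*.
\end{align*}
We collect the interior and initial residuals into two vectors,
\[
R_{int}=(R_{int1},\,A^{1/2}\nabla R_{int1},\,R_{int2}),\qquad
R_{tb}=(R_{tb1},\,A^{1/2}\nabla R_{tb1},\,\rho^{1/2}R_{tb2}).
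\]
The total error $\cE(\theta)$ is given by
\[
q=|\hu|^2+|A^{1/2}\nabla\hu|^2+\rho|\hv|^2,\qquad E(t)=\int_Dq\,dx,\qquad \cE(\theta)^2=\int_0^TE(t)\,dt .
\]
Note that $E(0)=\|R_{tb}\|^2$.

\subsection{Numerical Quadrature Rules}

Let $\Lambda$ be one of $\Omega,D,\Sigma_1,\Sigma_2$, and let $m$ be its dimension. Divide $\Lambda$ into $M$ cells $\Lambda_j$ of diameter $\lesssim M^{-1/m}$, and choose any training point $z_j\in\Lambda_j$. The midpoint rule of~\cite{Q} is a special case. For a residual that involves $n$ or the star, we require each cell to lie over one flat face of $\partial D$. We write $M_{int}$ and $M_{tb}$ for the numbers of cells in $\Omega$ and $D$, and $M_{sb}$ for the least number in a nonempty $\Sigma_i$. With $\cS$ the training set, put
\[
\|R\|_\cS^2=\sum_j|\Lambda_j|\,|R(z_j)|^2 .
\]
Then $\|R\|_\cS$ is the $L^2$ norm of the step function equal to $R(z_j)$ on $\Lambda_j$. If $\Lip(R)$ is a Lipschitz constant for $R$ on every cell, the triangle inequality gives
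\begin{equation}\label{quad}
\big|\,\|R\|-\|R\|_\cS\big|\lesssim \Lip(R)\,M^{-1/m}.
\end{equation}
The training loss is
\begin{equation}\label{loss}
\cE_T(\theta,\cS)^2=\|R_{int}\|_\cS^2+\|R_{tb}\|_\cS^2+\|R_{sb1}\|_\cS+\|R_{sb2}\|_\cS .
\end{equation}

\section{Error Analysis for the Generic PDE}\label{sec:err}

\subsection{Bound on the Residuals}

\begin{Theorem}\label{thm:res}
Let $k\ge3$ and $u\in H^k(\Omega)$. For each integer $N\ge1$, the components of $u_\theta$ and $v_\theta$ can be chosen as $\tanh$ networks with two hidden layers, of widths $d+1$ and at most $\lceil NT\rceil N^d$, so that
\begin{align*}
&\|R_{int1}\|+\|R_{tb1}\|\lesssim N^{1-k},\\
&\|R_{int2}\|+\|\nabla R_{int1}\|+\|\nabla R_{tb1}\|+\|R_{tb2}\|+\|R_{sb1}\|+\|R_{sb2}\|\lesssim N^{2-k}.
\end{align*}
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{lem:app}, with $\min\{N,\lceil NT\rceil\}\ge N\min\{1,T\}$ in place of $N$, to the components of $u\in H^k(\Omega)$ and $v\in H^{k-1}(\Omega)$. This gives $\|\hu\|_{H^l}\lesssim N^{l-k}$ and $\|\hv\|_{H^l}\lesssim N^{l+1-k}$ for $l\le2$. By the trace inequality and $|\hat G|\le\ell|\hu|$, the first sum is $\lesssim\|\hu\|_{H^1}+\|\hv\|_{L^2}$ and the second is $\lesssim\|\hu\|_{H^2}+\|\hv\|_{H^1}$.
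\end{proof}

Both widths are smaller than those in Theorems 3.3, 4.2 and 5.3 of~\cite{Q}, whose bounds also carry factors $\ln N$ or $\ln^2N$.

\subsection{Bounds on the Total Approximation Error}

Define $c$ and $\eta\in(0,1)$ by
\[
c=(2+\ell)\max\{1,1/\rho\},\qquad \int_0^Te^{ct}\,dt=(1-\eta)Te^{cT},
\]
and put $K_1=\|(A\nabla\hu)n\|_{L^2(\Sigma_1)}$ and $K_2=\|\hv\|_{L^2(\Sigma_2)}$.

\begin{Theorem}\label{thm:gen}
For every $\theta$ and $0\le t\le T$ we have $E(t)\le e^{ct}C_G$, and hence
\begin{equation}\label{gen}
\cE(\theta)^2\le(1-\eta)\,C_G\,Te^{cT},
\end{equation}
where
\[
C_G=\|R_{int}\|^2+\|R_{tb}\|^2+2K_1\|R_{sb1}\|+2K_2\|R_{sb2}\|.
\]
\end{Theorem}

\begin{proof}
Let $Y=(\hu,A^{1/2}\nabla\hu,\hv)$. By the product rule,
\begin{align*}
q_t-2\nabla\cdot\big((A\nabla\hu)^{\mathsf T}\hv\big)
&=2\hu\cdot\hu_t+2A\nabla\hu:\nabla(\hu_t-\hv)+2\hv\cdot\big(\rho\hv_t-\nabla\cdot(A\nabla\hu)\big)\\
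&=2Y\cdot R_{int}+2\hv\cdot(\hu-\hat G)\\
&\le|R_{int}|^2+(2+\ell)|Y|^2\le|R_{int}|^2+cq .
\end{align*}
Multiply by $e^{-ct}$ and integrate over $D\times(0,\tau)$. The divergence theorem gives
\[
e^{-c\tau}E(\tau)\le\|R_{tb}\|^2+\|R_{int}\|^2+2\int_0^T|\Phi|\,dt,\qquad \Phi=\int_{\partial D}\hv\cdot(A\nabla\hu)n .
\]
In case (M) we split $\partial D$. In case (P) we use $n^*=-n$ to replace the integrand by half of $\hv\cdot(A\nabla\hu)n-\hv^*\cdot(A\nabla\hu)^*n$. The results are, respectively,
\begin{equation}\label{flux}
\Phi=\int_{\Gamma_1}R_{sb1}\cdot(A\nabla\hu)n+\int_{\Gamma_2}\hv\cdot R_{sb2},\qquad
\Phi=\frac12\int_{\partial D}\big(R_{sb1}\cdot(A\nabla\hu)n+\hv^*\cdot R_{sb2}\,n\big).
\end{equation}
In both cases the Cauchy--Schwarz inequality yields $\int_0^T|\Phi|\,dt\le K_1\|R_{sb1}\|+K_2\|R_{sb2}\|$.
\end{proof}

\begin{Theorem}\label{thm:train}
Let $u\in C^3(\overline\Omega)$ and $B=\|\hu\|_{C^3}+\|\hv\|_{C^2}+\ell\|u\|_{C^1}$. For every $\theta$,
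\begin{equation}\label{train}
\cE(\theta)^2\le C_T\,Te^{cT}=\cO\Big(\cE_T(\theta,\cS)^2+M_{int}^{-\frac2{d+1}}+M_{tb}^{-\frac2d}+M_{sb}^{-\frac1d}\Big),
\end{equation}
where, with $C$ independent of $u$, $\theta$ and the numbers of training points,
\[
C_T=\|R_{int}\|_\cS^2+\|R_{tb}\|_\cS^2+2K_1\|R_{sb1}\|_\cS+2K_2\|R_{sb2}\|_\cS
+CB^2\Big(M_{int}^{-\frac2{d+1}}+M_{tb}^{-\frac2d}+M_{sb}^{-\frac1d}\Big).
\]
The constant in $\cO$ is $\lesssim1+B^2$. In particular it is uniform on every bounded class.
\end{Theorem}

\begin{proof}
The residuals contain at most two derivatives of $\hu$ and one of $\hv$, and $\Lip(\hat G)\le\ell(\Lip(u_\theta)+\Lip(u))$. Hence each residual has $\Lip(R)\lesssim B$. Also $K_1,K_2\lesssim B$. Insert~\eqref{quad} into the four terms of $C_G$, using $(1-\eta)(x+y)^2\le x^2+y^2/\eta$ for the first two. This gives $(1-\eta)C_G\le C_T$, and~\eqref{gen} completes the proof.
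\end{proof}

\begin{Remark}\label{rem:mid}
In~\cite{Q} the quantity $C_T$ is written with midpoint-rule constants $C_{(R^2)}$, which by definition satisfy $\|R\|^2\le\|R\|_\cS^2+C_{(R^2)}M^{-2/m}$. Inserting this inequality into $C_G$ in place of~\eqref{quad} gives that form of $C_T$.
\end{Remark}

\section{PINN for Approximating the Wave Equation}\label{sec:wave}

\subsection{Wave Equation}

The periodic problem for $u_{tt}-\Delta u=f$ is case (P) with $p=1$, $\rho=1$, $A=\mathrm{Id}$ and $G=0$. Thus $c=2$ and $q=|\hu|^2+|\nabla\hu|^2+|\hv|^2$.

Suppose, as in~\cite[Theorem 3.3]{Q}, that $\psi_1\in H^r$, $\psi_2\in H^{r-1}$ and $f\in C^{k-1}([0,T];H^{r-1})$ on the torus, with $r>\frac d2+k$. Let $S(t)$ be the Fourier multiplier $\sin(t\sqrt{-\Delta})/\sqrt{-\Delta}$. Duhamel's formula
\[
u(t)=S'(t)\psi_1+S(t)\psi_2+\int_0^tS(t-s)f(s)\,ds
\]
shows that $\partial_t^ju\in C([0,T];H^{r-j})$ for $j=0,1$. The relation $\partial_t^{j+2}u=\Delta\partial_t^ju+\partial_t^jf$ extends this to all $j\le k$. So $u\in C^k(\overline\Omega)$, and Theorem~\ref{thm:res} applies.

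\subsection{Error Analysis}

Theorems~\ref{thm:gen} and~\ref{thm:train} apply as they stand. For this equation, however, the loss in~\cite{Q} has squared boundary terms. Put
\[
\cI=\|R_{int}\|^2+\|R_{tb}\|^2,\qquad b^2=\|R_{sb1}\|^2+\|R_{sb2}\|^2,
\]
and let $\cI_\cS$, $b_\cS^2$ be their discrete versions. That loss is $\cI_\cS+b_\cS^2$. Theorem 3.4 of~\cite{Q} asserts the inequality~\eqref{sq} below with $\beta=1$. Its proof takes the jump of the product $\hv\nabla\hu$ to be the product of the jumps, in place of~\eqref{flux}. Examples~\ref{ex:2d} and~\ref{ex:1d} show that the assertion itself is false. With a weight it is true, and the rate in~\eqref{main} is unaffected.

\begin{Theorem}\label{thm:sq}
Let $\Theta$ be a bounded class. There is $\beta=\beta(\Theta,u,T)$ such that, for all $\theta\in\Theta$,
\begin{equation}\label{sq}
\cE(\theta)^2\le(\cI+\beta b^2)\,Te^{2T}.
\end{equation}
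For $d=1$ one can take $\beta=(3T+2)e^{2T}/\eta$. If $u\in C^3(\overline\Omega)$, then uniformly in $\theta\in\Theta$,
\begin{equation}\label{sqtrain}
\cE(\theta)^2=\cO\Big(\cI_\cS+b_\cS^2+M_{int}^{-\frac2{d+1}}+M_{tb}^{-\frac2d}+M_{sb}^{-\frac2d}\Big).
\end{equation}
\end{Theorem}

\begin{proof}
Let $K^2=K_1^2+K_2^2$. It is enough to find $\kappa$ with $K^2\le\kappa C_G$ on $\Theta$. Indeed, then
\[
C_G\le\cI+2Kb\le\cI+\eta C_G+\kappa b^2/\eta .
\]
So~\eqref{gen} gives~\eqref{sq} with $\beta=\kappa/\eta$, and~\eqref{quad} gives~\eqref{sqtrain}.

By~\eqref{gen} it suffices to show $K\lesssim\cE(\theta)$, with a constant depending on $\Theta$ and $u$. Both sides are continuous on the compact set $\Theta$, so this is clear if $\cE$ has no zero there. Otherwise $(u,v)=(u_{\theta'},v_{\theta'})$ for some $\theta'\in\Theta$. The trace inequality and Lemma~\ref{lem:inv} then give $K\lesssim\|\hu\|_{H^2}+\|\hv\|_{H^1}\lesssim\cE(\theta)$.

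For $d=1$ a classical multiplier gives an explicit $\kappa$. Multiply the identity
\[
(\hv^2+\hu_x^2)_x-2(\hv\hu_x)_t=-2\hv\,\partial_xR_{int1}-2\hu_xR_{int2}
\]
by $2x-1$ and integrate over $\Omega$. With Theorem~\ref{thm:gen} this yields
\[
K^2\le3\cE(\theta)^2+E(T)+E(0)+\|R_{int}\|^2\le(3T+2)e^{2T}C_G .\qedhere
\]
\end{proof}

\section{PINN for Approximating the Sine-Gordon Equation}\label{sec:sg}

Consider $\varepsilon^2u_{tt}-a^2\Delta u+\varepsilon_1^2u+g(u)=f$ with Dirichlet data, where $g$ has Lipschitz constant $L$. This is case (M) with
\[
p=1,\quad \Gamma_2=\emptyset,\quad \rho=\varepsilon^2,\quad A=a^2\,\mathrm{Id},\quad G(u)=\varepsilon_1^2u+g(u),\quad \ell=\varepsilon_1^2+L .
\]
Theorem~\ref{thm:res} therefore contains~\cite[Theorem 4.2]{Q}.

\begin{Corollary}
Let $c=(2+\varepsilon_1^2+L)\max\{1,\varepsilon^{-2}\}$ and $C_{\partial D}=a^2|\partial D|^{1/2}(\|u\|_{C^1(\Sigma_1)}+\|u_\theta\|_{C^1(\Sigma_1)})$. Then
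\[
\int_\Omega\big(|\hu|^2+a^2|\nabla\hu|^2+\varepsilon^2|\hv|^2\big)
\le\big(\|R_{int}\|^2+\|R_{tb}\|^2+2T^{1/2}C_{\partial D}\|R_{sb1}\|\big)Te^{cT}.
\]
If $u\in C^3(\overline\Omega)$, then~\eqref{main} holds with $\nu=1$.
\end{Corollary}

\begin{proof}
Apply Theorems~\ref{thm:gen} and~\ref{thm:train}, noting that $K_1\le T^{1/2}C_{\partial D}$. The loss in~\cite{Q} is~\eqref{loss} with the weights $a^2$ and $\varepsilon^2$ replaced by one, which changes only the constant in $\cO$.
\end{proof}

For $\varepsilon\ge1$ the exponent $c$ is smaller than the exponent $2+\varepsilon_1^2+L+a^2$ of~\cite{Q}. With Remark~\ref{rem:mid} we thus obtain Theorems 4.3 and 4.4 of that paper as printed. For small $\varepsilon$ the printed exponent is false (Example~\ref{ex:small}).

\section{PINN for Approximating the Linear Elastodynamic Equation}\label{sec:el}

Let $D$ be a polyhedron, let $\mu>0$ and $\lambda\ge0$, and write $\underline\varepsilon(u)=\frac12(\nabla u+\nabla u^{\mathsf T})$. Consider
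\[
\rho u_{tt}-2\mu\nabla\cdot\underline\varepsilon(u)-\lambda\nabla(\nabla\cdot u)=f,
\]
with the displacement given on $\Gamma_1$ and the traction on $\Gamma_2$. This is case (M) with $p=d$, $G=0$ and
\[
AF=\mu(F+F^{\mathsf T})+\lambda(\operatorname{tr}F)\,\mathrm{Id},\qquad
|A^{1/2}\nabla w|^2=2\mu|\underline\varepsilon(w)|^2+\lambda|\nabla\cdot w|^2 .
\]

\begin{Corollary}
Let $c=2\max\{1,1/\rho\}$ and
\[
C_1=(2\mu+\lambda)|\Gamma_1|^{1/2}(\|u\|_{C^1(\Sigma_1)}+\|u_\theta\|_{C^1(\Sigma_1)}),\qquad
C_2=|\Gamma_2|^{1/2}(\|v\|_{C^0(\Sigma_2)}+\|v_\theta\|_{C^0(\Sigma_2)}).
\]
Then
\[
\int_\Omega\big(|\hu|^2+2\mu|\underline\varepsilon(\hu)|^2+\lambda|\nabla\cdot\hu|^2+\rho|\hv|^2\big)
\le\Big(\|R_{int}\|^2+\|R_{tb}\|^2+2T^{1/2}\sum_{i=1}^2C_i\|R_{sbi}\|\Big)Te^{cT}.
\]
If $u\in C^3(\overline\Omega)$, then~\eqref{main} holds with $\nu=1$.
\end{Corollary}

\begin{proof}
Apply Theorems~\ref{thm:gen} and~\ref{thm:train}, noting that $K_i\le T^{1/2}C_i$. The loss~\eqref{loss} is at most $\max\{1,2\mu,\lambda,\rho\}$ times the loss in~\cite{Q}, which has unit weights.
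\end{proof}

For $\rho\ge1$ we have $c<2+2\mu+\lambda$, so with Remark~\ref{rem:mid} we obtain Theorems 5.4 and 5.5 of~\cite{Q} as printed. For small $\rho$ the printed exponent $2+2\mu+\lambda$ is false (Example~\ref{ex:small}).

\begin{Remark}\label{rem:reg}
Theorem~\ref{thm:res} gives the residual bounds of~\cite[Theorem 5.3]{Q} whenever $u\in H^k(\Omega)$. That theorem assumes smoothness of $\psi_1,\psi_2,f$ and uses it only to conclude that $u\in C^k(\overline\Omega)$. This conclusion needs further hypotheses. For instance, if $\psi_1=\psi_2=f=0$ and $\phi_1=(t,0,\dots,0)$, then $u_t$ cannot be continuous at $\Gamma_1\times\{0\}$. We therefore assume the regularity of $u$ directly, as the main theorem of~\cite{Q} does.
\end{Remark}

\section{Concluding Remarks}\label{sec:con}

The PINN error bounds for the three equations come from one energy identity and the triangle inequality, and the residual bounds come from Parseval's identity. Only the squared boundary loss needs more. The general argument for Theorem~\ref{thm:sq} works for~\eqref{pde} as well, so squared boundary losses can also be used for the other two equations. Two quantitative matters are not addressed here. Lemma~\ref{lem:app} gives no polynomial bound on the network weights, unlike~\cite{DJM}; the residual theorems of~\cite{Q} assert none. For $d\ge2$ we have no estimate of $\beta$, so the loss~\eqref{loss} is preferable when explicit constants are wanted.

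\section{Appendix: Auxiliary Results and Counterexamples}\label{sec:app}

\subsection{Some Auxiliary Results}

We use the following textbook facts about a bounded Lipschitz domain $\Omega\subset\R^m$; see~\cite{AF} for those on Sobolev spaces.
\begin{itemize}
\item There is a bounded extension operator $H^k(\Omega)\to H^k(\R^m)$ whose values are supported in a fixed ball.
\item $\|w\|_{L^2(\partial\Omega)}\lesssim\|w\|_{H^1}$ and $\Lip(w)\lesssim\|w\|_{C^1}$, and $H^l(\Omega)$ embeds in $C^2(\overline\Omega)$ for $l>2+m/2$.
\item For each $\delta>0$ there is $C_\delta$ with $\|w\|_{H^s}\le\delta\|w\|_{H^{s+1}}+C_\delta\|w\|_{L^2}$.
\item The divergence theorem holds for fields in $C^1(\Omega)\cap C(\overline\Omega)$ with integrable divergence.
\end{itemize}

\begin{Lemma}\label{lem:app}
Let $w\in H^k(\Omega)$ and $N\ge1$. There is a $\tanh$ network $w_N$ with two hidden layers, of widths $m$ and $N^m$, such that
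\[
\|w-w_N\|_{H^l(\Omega)}\le C_{\Omega,k}\,N^{l-k}\|w\|_{H^k(\Omega)},\qquad 0\le l\le k .
\]
\end{Lemma}

\begin{proof}
Assume $w\ne0$, and extend $w$ to $\R^m$ with support in a fixed ball. The equations
\[
\cos y_i=\exp(\tanh z_i-1),\qquad i=1,\dots,m,
\]
define a smooth diffeomorphism $z\mapsto y$ of $\R^m$ onto an open cube in $(0,\pi)^m$. On compact sets it preserves Sobolev norms up to constants. Put $W(y)=w(z)$. Extend $W$ by zero to $(0,\pi)^m$, and then evenly and $2\pi$-periodically in each variable. Since $W$ has compact support in the open cube, the extension satisfies $\|W\|_{H^k}\lesssim\|w\|_{H^k(\Omega)}$.

Let $W_N$ be the part of the cosine series of $W$ with frequencies in $J=\{0,\dots,N-1\}^m$. Every omitted frequency has length at least $N$, so Parseval's identity gives $\|W-W_N\|_{H^l}\lesssim N^{l-k}\|W\|_{H^k}$. Since $\cos(j_iy_i)$ is a polynomial of degree $j_i$ in $\cos y_i$, there are real numbers $a_j$ with
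\[
W_N(y)=\sum_{j\in J}a_j\,e^{\,j\cdot\tanh z},
\]
where $\tanh$ acts componentwise. Finally, as $\delta\downarrow0$,
\[
\frac1{2\delta}\Big(1+\tanh\frac{s+\ln\delta}2\Big)=\frac{e^s}{1+\delta e^s}\longrightarrow e^s
\]
with all derivatives, uniformly for bounded $s$. Hence, for small enough $\delta$, the network
\[
w_N(z)=\sum_{j\in J}\frac{a_j}{2\delta}\Big(1+\tanh\frac{j\cdot\tanh z+\ln\delta}2\Big)
\]
differs from $W_N(y(z))$ by at most $N^{-k}\|w\|_{H^k(\Omega)}$ in $H^k(\Omega)$.
\end{proof}

The next lemma is used only in Theorem~\ref{thm:sq}. Its proof is Bautin's argument for analytic families whose Taylor coefficients are polynomials in the parameters; see~\cite{Yom}. A related comparison of norms on differences of $\tanh$ networks, for regular parameters, is proved in~\cite{GT}.

\begin{Lemma}\label{lem:inv}
Let $\Theta$ be a bounded class and $\theta,\theta'\in\Theta$. Every component $w$ of $u_\theta-u_{\theta'}$ or $v_\theta-v_{\theta'}$ satisfies $\|w\|_{H^2(\Omega)}\le C_{\Theta,\Omega}\|w\|_{L^2(\Omega)}$.
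\end{Lemma}

\begin{proof}
There are finitely many pairs of architectures, so fix one. Let $X(z)$ list the parameters of both networks and the outputs of all their hidden neurons at $z$. It ranges over a bounded set. Since $\tanh'=1-\tanh^2$, induction over the layers shows that each first derivative of an entry of $X$ is a polynomial in $X$. Therefore $\partial^\alpha w=P_\alpha(X)$ for every multi-index $\alpha$, with polynomials $P_\alpha$ that do not depend on the values of $\theta,\theta'$.

By Hilbert's basis theorem there is $s\ge2$ such that the $P_\alpha$ with $|\alpha|\le s$ generate the ideal generated by all the $P_\alpha$. Express those with $|\alpha|=s+1$ through these generators. The coefficients are polynomials in $X$ and hence bounded, so $\|w\|_{H^{s+1}}\le C\|w\|_{H^s}$. The interpolation inequality with $\delta=1/(2C)$ now gives $\|w\|_{H^s}\le2C_\delta\|w\|_{L^2}$.
\end{proof}

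\subsection{Counterexamples to the Printed Constants}

None of the preceding proofs depends on this subsection. We take all data equal to zero, so that $u=v=0$, and evaluate the error and the residuals on a smooth pair $(w,w_t)$ in place of $(u_\theta,v_\theta)$. By Lemma~\ref{lem:app} and the Sobolev embedding, such a pair is a $C^2(\overline\Omega)$ limit of two-hidden-layer networks. A strict violation of an inequality therefore persists for some network. For a fixed network, the quantity $C_T$ of~\cite{Q} tends to its $C_G$ as the grids are refined. So each example also refutes the corresponding explicit inequality with the training loss.

\begin{Example}[Wave equation, $d\ge2$]\label{ex:2d}
The ratio $\cE^2/(\cI+\beta b^2)$ is unbounded over networks, for any fixed $\beta,T>0$. This reflects the known loss of regularity in the hyperbolic Neumann problem~\cite{LT}. For $\sigma>0$ and $\omega\in2\pi\mathbb N$, let $\zeta^2=\sigma^2+2i\sigma\omega$ with $\xi=\operatorname{Re}\zeta>0$, and put
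\[
w=\operatorname{Re}\Big[e^{(\sigma+i\omega)t+i\omega x_2}\cosh\big(\zeta(x_1-\tfrac12)\big)\Big],\qquad Z=\int_0^Te^{2\sigma t}\,dt .
\]
Then $w_{tt}=\Delta w$, so $\cI=E(0)$. Integration in $x_2$ turns the square of each real part into half the squared modulus. Thus $\cE^2=ZE(0)$, and $|\cosh z|\ge|\sinh\operatorname{Re}z|$ gives
\[
E(0)\ge\|\partial_2w(\cdot,0)\|^2\ge\frac{\omega^2}4\Big(\frac{\sinh\xi}{\xi}-1\Big).
\]
The only nonzero jump is that of $\partial_1w$ between $x_1=0$ and $x_1=1$, so
\[
b^2=4Z|\zeta\sinh(\zeta/2)|^2\le4Z|\zeta|^2e^{\xi}.
\]
As $\omega\to\infty$ we have $|\zeta|^2\sim2\sigma\omega$ and $\xi\sim\sqrt{\sigma\omega}$, whence $b^2/E(0)=\cO(\omega^{-1/2})$. The ratio therefore tends to $Z$, which is arbitrarily large for large $\sigma$. Scaling the output layer leaves the ratio unchanged, so a bound on a $C^k$ norm of the network does not help.
\end{Example}

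\begin{Example}[Wave equation, $d=1$]\label{ex:1d}
Let $e^{2T}<\frac32$, $0<\tau<T$ and $0\ne\chi\in C_c^\infty(0,\tau)$. Put $w=\chi(x+t)+\frac32\chi(x+t-1)$. Then $\cI=E(0)=\|\chi\|^2+2\|\chi'\|^2$ and $b^2=\|\chi'\|^2\le\frac12E(0)$, while $E(t)=\frac94E(0)$ for $\tau\le t\le T$. Hence $\cE^2/(\cI+b^2)\ge\frac32(T-\tau)$, which exceeds $Te^{2T}$ for small $\tau$.
\end{Example}

\begin{Example}[Small coefficient of $u_{tt}$]\label{ex:small}
Take $a=\varepsilon$, $\varepsilon_1=0$ and $g=0$ in Section~\ref{sec:sg}, or $\rho=\mu=\lambda=\varepsilon^2$ in Section~\ref{sec:el}. Fix $0\ne w\in C_c^\infty(\Omega;\R^p)$. Every residual vanishes except $R_{int2}$, which is $\cO(\varepsilon^2)$, whereas $\cE^2\ge\|w\|^2$. So the factor multiplying $C_G$ must be unbounded as $\varepsilon\to0$. The factors $Te^{(2+\varepsilon_1^2+L+a^2)T}$ and $Te^{(2+2\mu+\lambda)T}$ of~\cite{Q} stay bounded.
\end{Example}

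\end{document}
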